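# The Price of Heterogeneity in Distributed Optimization via Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized bandits allow $N$ networked agents to maximize the average of $N$ unknown functions, each of which can be evaluated only by its owner. We determine how accurately this can be done in $T$ rounds. For a Matérn kernel of smoothness $\nu$ on $[0,1]^d$ and exact evaluations, the minimax regret of the final actions has order
$$T^{-\nu/d}\max\{N^{-\nu/d},\;N^{-1},\;(NT)^{-1/2}\}.$$
The first term is the rate for $NT$ evaluations of a single function. The other two are caused by heterogeneity and hold even with unlimited communication. A decentralized algorithm attains this rate on any connected graph once $T$ exceeds the diameter by a logarithmic factor. The bounds match up to constants for $\nu\notin\{d/2,d\}$. Up to powers of $\log N$, they extend to every smoothness and noise level. With exact evaluations, deterministic algorithms gain nothing from additional agents, and neither do algorithms whose actions stay too close to consensus. For the squared exponential kernel, about $\varepsilon^{-2}$ agents are needed to substantially shorten the time to reach accuracy $\varepsilon$, whereas polylogarithmically many suffice for identical functions.

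## I. Introduction

In distributed black-box optimization, each agent owns a simulator or an experiment, and the network seeks the input with the best average outcome. Rai and Mou [1] formulated this task as a kernelized bandit problem. Their local functions lie in a ball of a reproducing kernel Hilbert space (RKHS) and are otherwise unrelated. Evaluations are expensive, and any noise level, including zero, is allowed.

They state a per-agent cumulative regret bound that grows as $N^2$ on general graphs and logarithmically in $N$ on complete graphs. One factor of $N$ is attributed to the agents taking different actions. Their lower bound is the single-agent one, and they leave a distributed lower bound open. We do not use their bounds in our proofs.

We ask how much a network can reduce the number of evaluations that each agent needs. If the local functions coincide, the network has $NT$ evaluations of one function, and we call the resulting accuracy the *pooled rate*. If they differ, an exact value of the global function costs $N$ evaluations, which suggests that nothing can be gained in the absence of noise. We show that the truth lies between these extremes and has three regimes. Disagreement between the agents' actions turns out to be necessary for any gain.

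### A. Related work

*a) Cooperative Bandits:* Pavlovic, Salgia and Zhao [4] obtain order-optimal regret when all agents share one RKHS function. Heterogeneous functions are treated in [5] with personalized objectives, and in [6] for $\mathcal X$-armed bandits with an averaged objective. Network lower bounds for finitely many arms appear in [7], [8]. These works study cumulative regret with noisy or adversarial feedback. We know of no earlier result that separates heterogeneous kernel optimization from the pooled rate.

*b) Gaussian Process Bandit Optimization:* For one Matérn function and $n$ exact evaluations, the optimal error has order $n^{-\nu/d}$, with or without randomization [2]. Lower bounds with noise are given in [3], [9], and parallel evaluations of one function are studied in [10]. The two pooled terms in our lower bound are those of [2] and [3]. Krieg [11] compares randomized and deterministic optimization over general convex symmetric classes.

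*c) Monte Carlo Methods and Functional Data:* The closest techniques come from parametric integration. Our multilevel estimator follows Heinrich and Sindambiwe [12]. Heinrich [13] showed that adapting to estimated variances can improve the rate polynomially. His adaptive rates, like ours, combine a term for rare spikes with a Monte Carlo term. He approximates the whole mean function under a total budget, while we maximize a finite average with a separate budget and norm bound for each summand. Cai and Yuan [14] found a related gap between common and independent designs when estimating the mean of noisy random curves.

We also borrow the schedule of median elimination [15], the concentration of sample standard deviations exploited in [16], and an averaging argument from adaptive sensing [17].

### B. Contributions

- We prove a lower bound with two new terms, both proportional to the dissimilarity of the local functions (Theorem 1). The pooled rate can therefore fail polynomially whenever $\nu>d/2$.
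- We give a decentralized algorithm that matches the bound (Theorem 2). This determines the number of evaluations needed per agent (Corollary 1).
- We show that the optimal rate requires randomization, adaptivity and disagreement (Theorem 3). With exact evaluations, the whole gain from collaboration appears when the permitted disagreement crosses the scale $T^{-1/d}$.
- For the squared exponential kernel, we prove an exponential gap between the numbers of agents needed in the identical and heterogeneous cases (Theorem 4).

Section II states the problem and Section III collects facts about interpolation. Section IV describes the algorithm, and Section V gives the regret bounds. Section VI treats the squared exponential kernel, and Section VII concludes. Proofs are in the Appendix.

*Notations:* Positive constants $c,C,c_0,c_1,C_0$ depend only on $d$ and the kernel, and $c,C$ may change between occurrences. We write $\asymp$ for equality up to such constants. For a random variable, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. Cubes are closed and axis-parallel. We set $a=\nu/d$ and $\mathcal L=\ln(eN)$.

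## II. Problem Formulation

The agents are the nodes of a known connected graph. Let $\Delta$ be the larger of $1$ and its diameter. Their goal is to maximize
$$F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathcal D=[0,1]^d .$$
In round $t$, agent $i$ plays $x_{i,t}$, observes $y_{i,t}=f_i(x_{i,t})+\epsilon_{i,t}$, and exchanges messages of arbitrary size with its neighbors. Algorithms may be randomized. As in [1], the instantaneous and cumulative regrets are
$$r_t=\max_{\mathcal D}F-\frac1N\sum_{i=1}^NF(x_{i,t}),\qquad R(T)=\sum_{t=1}^Tr_t .$$

**Assumption 1.** The $\epsilon_{i,t}$ are independent $\mathcal N(0,\eta^2)$ variables, where $\eta\ge0$ is known.

**Assumption 2.** For every $i$, $\|f_i\|_k\le B$ and $\|f_i-F\|_k\le H$, where $B>0$ is known and $0\le H\le2B$. Except in Section VI, $k$ is a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$.

We study the minimax regret of the actions chosen after $T$ rounds,
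$$r_T^*=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_N}\ \mathbb E\,r_{T+1}.$$

**Remark 1.** For $H=2B$ the dissimilarity constraint is vacuous, and the class is that of [1]. For $H=0$ the local functions are identical. Our algorithm does not need to know $H$.

## III. Preliminaries: Sobolev Norms and Local Interpolation

Let $s=\nu+d/2$. The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $W_2^s(\mathbb R^d)$ with an equivalent norm. The RKHS on $\mathcal D$ consists of the restrictions, with the norm of the smallest extension [18, Ch. 10].

Let $[f]_Q$ be the Sobolev–Slobodeckij seminorm of order $s$ on a cube $Q$. Its square is the integral of a nonnegative function over $Q$ if $s$ is an integer, and over $Q\times Q$ otherwise. Hence, for cubes $P\subseteq Q$ with disjoint interiors,
$$\sum_P[f]_P^2\le[f]_Q^2,\qquad [f]_{\mathcal D}\le C\|f\|_k .\tag{1}$$

Let $\mathcal P$ be the space of polynomials of total degree less than $s$. Fix a finite set $Z\subset[0,1]^d$ on which interpolation from $\mathcal P$ is uniquely solvable. Let $Z_Q$ be its scaled copy in $Q$, and let $I_Qf\in\mathcal P$ interpolate $f$ on $Z_Q$. The Bramble–Hilbert lemma, which also holds for fractional $s$ [19], together with Sobolev embedding and scaling, gives
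$$\sup_Q|f-I_Qf|\le C\operatorname{vol}(Q)^a\,[f]_Q .\tag{2}$$

On $\mathcal P$ we use the Euclidean norm $\|p\|_Q=\Lambda\big(\sum_{z\in Z_Q}p(z)^2\big)^{1/2}$. The constant $\Lambda$ is chosen, independently of $Q$, so that $\sup_Q|p|\le\|p\|_Q$.

## IV. Algorithm

The basic operation is a *probe* of a cube $Q$. It has a depth $L\ge0$ with $2^{dL}\le N$ and a number of repetitions $\rho\ge1$. For $0\le\ell\le L$, divide $Q$ into $M_\ell=2^{d\ell}$ equal cubes of level $\ell$. For a cube $P$ of level at least one with parent $P^+$, put $J_Pf=I_Pf-I_{P^+}f$. At level zero put $J_Qf=I_Qf$.

Each cube of level $\ell$ receives a team of $n_\ell$ agents, where
$$n_\ell=\Big\lceil\frac{w_\ell N}{M_\ell}\Big\rceil,\qquad w_\ell=\max\Big\{\frac1{(1+\ell)^2},\frac1{(1+L-\ell)^2},\frac1{1+L}\Big\}.$$
Thus $n_0=N$ and $n_\ell\le N$. To form the teams, order the agents by a uniformly random permutation and deal out consecutive blocks cyclically. Each team is a uniformly random subset of its size. Since $\sum_\ell n_\ell M_\ell\le N\sum_\ell w_\ell+2M_L\le7N$, no agent joins more than seven teams.

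Each member $i$ of the team of $P$ evaluates every point needed for $J_Pf_i$ a total of $\rho$ times. From the averages it computes a noisy copy $Y_{i,P}$ of this polynomial. Idle agents play the center of $Q$. A probe thus fits into $14|Z|\rho$ rounds, with all actions in $Q$.

With sums taken over the team, define
$$\bar Y_P=\frac1{n_\ell}\sum_iY_{i,P},\qquad S_P=\frac1{n_\ell}\Big(\sum_i\|Y_{i,P}-\bar Y_P\|_P^2\Big)^{1/2}.$$
For a chain $Q=P_0\supset\dots\supset P_L$ with one cube at each level, the estimate of $F$ on $P_L$ is $\hat F_{P_L}=\sum_{\ell=0}^L\bar Y_{P_\ell}$. The probe returns a *score* and a *spread*,
$$u(Q)=\max_{P_L}\max_{x\in P_L}\hat F_{P_L}(x),\qquad S(Q)=\sum_{\ell=1}^L\ \max_{P\text{ of level }\ell}S_P ,$$
together with a point $x(Q)$ that attains the score.

The search uses the following parameters.

- Put $p=\lceil2/\nu\rceil$ and $K=2^{dp+3}$.
- Let $T_1$ be the largest power of $2^d$ not exceeding $T/(56|Z|)$.
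- Put $\Gamma=(B^2NT/(\eta^2\mathcal L))^{1/(2a+1)}$, with $\Gamma=\infty$ if $\eta=0$.
- Let $M_*$ be the largest power of $2^d$ not exceeding $\max\{1,\min\{NT_1,\Gamma\}\}$.
- Define $m=\min\{M_*,T_1\}$, $\rho_0=T_1/m$ and $2^{dL}=M_*/m$.

**Algorithm 1: Multi-agent multilevel beam search**

1. Agent 1 draws an independent permutation for each stage and floods these through the network. Divide $\mathcal D$ into $m$ equal active cubes.
2. For stages $\tau=0,1,\dots$, with $m_\tau=4^{-\tau}m$ active cubes:
   1. Probe the active cubes one after another, with depth $L$ and $2^\tau\rho_0$ repetitions. Flood the results.
   2. If $m_\tau<K$, output $x(Q)$ for a cube of largest score and stop.
   3. Keep the $m_\tau/K$ cubes of largest score. Among the others, keep the $m_\tau/K$ cubes of largest spread.
   4. Divide each kept cube into $2^{dp}$ equal cubes. These are the next active cubes.
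3. Every agent plays the output in round $T+1$.

Ties are broken by a common rule. During flooding and unused rounds, all agents play the origin.

**Remark 2.** The spread protects cubes whose score is unreliable. By (1), the local functions can differ strongly at fine scales on only a small fraction of the cubes, so there is room to keep these cubes.

## V. Regret Bounds

Define
$$\mathcal R(\eta)=\underbrace{B\min\Big\{1,\Big(\frac{\eta^2}{B^2NT}\Big)^{\frac a{2a+1}}\Big\}+\frac B{(NT)^a}}_{\text{pooled rate}}+\underbrace{\frac H{T^a}\Big(\frac1N+\frac1{\sqrt{NT}}\Big)}_{\text{price of heterogeneity}} .\tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every graph and all $N,T\ge1$,*
$$r_T^*\ge c\,\mathcal R(\eta).$$
*The bound also holds for a central controller that sees every observation immediately.*

The two new terms have different causes. The first arises because one agent can hide a bump where it has no time to look. For the second, every agent has small bumps of random sign in about $T$ cells. The signs cancel exactly in all cells but one, and finding that cell requires a constant fraction of the agents to visit it. Exact cancellation keeps random fluctuations in the other cells from masking the exceptional one, and so avoids a logarithmic loss.

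**Theorem 2.** *Let Assumptions 1 and 2 hold and let $T\ge C_0\Delta\ln(e\Delta)$. If $a\notin\{1/2,1\}$, Algorithm 1 satisfies*
$$\mathbb E\,r_{T+1}\le C\,\mathcal R(\eta\sqrt{\mathcal L}).$$
*For $a=1$ the same holds with the term $1/N$ in (3) multiplied by $\mathcal L^2$. For $a=1/2$ it holds with the last term, $1/\sqrt{NT}$, multiplied by $\mathcal L^{3/2}$. In every round, $\max_{i,j}\|x_{i,t}-x_{j,t}\|_\infty\le CT^{-1/d}$.*

The main difficulty is that the score of the best cube can be wrong by about $HT^{-a}/\sqrt N$, which may far exceed (3). However, for $n$ bounded samples, the standard error of their mean can be estimated to within $O(1/n)$. A large standard error is therefore detected, and the cube is kept.

**Corollary 1 (Completely connected graph).** *Let $\eta=0$, $B=1$, $H=2$ and $a\notin\{1/2,1\}$. For $0<\varepsilon\le1$, the least $T\ge1$ with $r_T^*\le\varepsilon$ satisfies*
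$$T(\varepsilon)\asymp1+\frac{\varepsilon^{-1/a}}N+(N\varepsilon)^{-1/a}+(N\varepsilon^2)^{-1/(2a+1)} .$$

Identical functions give only the first two terms. Heterogeneity is thus free for $\nu<d/2$ and can be polynomially costly for $\nu>d/2$. For the Matérn kernel in the experiments of [1], with $\nu=5/2$ and $d=1$, $T(\varepsilon)$ falls as $N^{-2/5}$ until $N\asymp\varepsilon^{-2/7}$. It then falls only as $N^{-1/6}$ until $N\asymp\varepsilon^{-2}$.

**Remark 3.** If $\eta\ge B$, the first term of (3) dominates up to a constant. The new terms matter when evaluations are accurate, as in computer experiments.

The next result identifies what an algorithm needs in order to benefit from the network.

**Theorem 3.** *Let $\eta=0$ and $H=2B$. On every graph, the worst-case value of $\mathbb E\,r_{T+1}$ is at least*

1. *$cBT^{-a}$ for every deterministic algorithm;*
2. *$cBT^{-a}$ for every algorithm that always keeps $\max_{i,j}\|x_{i,t}-x_{j,t}\|_\infty\le c_1T^{-1/d}$;*
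3. *$cBT^{-a}(N^{-a}+N^{-1/2})$ for every algorithm whose first $T$ rounds of actions do not depend on the observations.*

*For $T\ge C_0\Delta$, each bound is attained within its class up to a constant, provided $a\ne1/2$ in case 3. In cases 1 and 2, the worst-case value of $\mathbb E\,R(T)$ is at least $cBT^{1-a}$.*

For exact evaluations and $a\notin\{1/2,1\}$, the best possible gains over one agent are as follows.

| Setting | Factor by which the error falls |
|---|---|
| Deterministic, or disagreement at most $c_1T^{-1/d}$ | $1$ |
| Randomized and non-adaptive | $\min\{N^a,\sqrt N\}$ |
| Unrestricted, or disagreement at most $CT^{-1/d}$ | $\min\{N^a,N,\sqrt{NT}\}$ |
| Identical local functions | $N^a$ |

**Remark 4.** With fixed tie-breaking, both algorithms of [1] are deterministic. Zero noise satisfies their sub-Gaussian assumption for every noise parameter. Hence no analysis under their assumptions can give these algorithms a cumulative regret bound below $cBT^{1-\nu/d}$, however large $N$ is.

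## VI. Extension

Consider the squared exponential kernel $k(x,x')=\exp(-\|x-x'\|_2^2/(2l^2))$. Its RKHS consists of analytic functions, so a bump cannot be hidden by giving it compact support. We hide it behind random differences between the agents.

**Theorem 4.** *Let $k$ be the squared exponential kernel, $\eta=0$ and $H=2B$. Then*
$$\frac{B\exp\big(-CT^{1/d}\ln^{1+1/d}(eT)\big)}{\sqrt{N\mathcal L}}\ \le\ r_T^*\ \le\ \frac{CB\exp(-cT^{1/d})}{\sqrt N}.$$
*The lower bound holds for every graph and all $N,T\ge1$. The upper bound holds for $T\ge C_0\Delta$.*

Take a complete graph, $B=1$, and any fixed $\kappa\in(0,2)$. If $N\le\varepsilon^{-2+\kappa}$, then $T(\varepsilon)=(\ln(1/\varepsilon))^{d+o(1)}$ as $\varepsilon\to0$, just as for one agent. If $N\ge\varepsilon^{-2}$, a constant number of rounds suffices. For identical functions, by contrast, $O(\ln^d(1/\varepsilon))$ agents reach accuracy $\varepsilon$ in one round by sharing out the grid of Lemma 4.

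## VII. Discussion and Conclusion

For Matérn kernels, heterogeneity adds $HT^{-\nu/d}(N^{-1}+(NT)^{-1/2})$ to the pooled rate. The cost arises because no agent can evaluate another agent's function, so better communication does not remove it. Once $T$ exceeds $C_0\Delta\ln(e\Delta)$, neither bound depends on the graph or its spectral gap.

**Future work.** We have not closed the logarithmic gaps at $\nu\in\{d/2,d\}$, in the noise term, or in Theorem 4. Our upper bounds concern the final actions and do not establish optimal cumulative regret. Algorithm 1 also shares local measurements and has no privacy guarantee. It would be useful to know whether its rate survives restrictions on the messages.

## Appendix

For a probe of depth $L$, put
$$\alpha=\sum_{\ell=1}^LM_\ell^{-a}n_\ell^{-1/2},\qquad\beta=\sum_{\ell=1}^LM_\ell^{-a}n_\ell^{-1}.$$
For $\gamma\in\{1/2,1\}$,
$$\sum_{\ell=1}^LM_\ell^{-a}n_\ell^{-\gamma}\le N^{-\gamma}\sum_{\ell=1}^LM_\ell^{\gamma-a}w_\ell^{-\gamma}\le\begin{cases}C(N^{-\gamma}+N^{-a}),&a\ne\gamma,\\ C\mathcal L^{1+\gamma}N^{-\gamma},&a=\gamma.\end{cases}\tag{4}$$
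Here we use the first, second or third lower bound in the definition of $w_\ell$ according as $a>\gamma$, $a<\gamma$ or $a=\gamma$, together with $M_L\le N$.

**Lemma 1.** *Suppose $[F]_{\mathcal D}\le CB$ and $[f_i-F]_{\mathcal D}\le CH$ for all $i$. Probe a fixed cube $Q$ of volume $v$, and put*
$$W(Q)=\max_{P_L}\sup_{P_L}|\hat F_{P_L}-F|,\qquad b_Q^2=\frac1N\sum_i[f_i-F]_Q^2,$$
$$\zeta=B(v/M_L)^a+Hv^a\beta+\eta\sqrt{(L+1)M_L/(\rho N)} .$$
*Then*
$$\|W(Q)\|_{L^2}+\|S(Q)\|_{L^2}\le C(v^a\alpha b_Q+\zeta).\tag{5}$$
*Moreover, for every event $A$, which may depend on the probe,*
$$\mathbb E\big[(\max_QF-u(Q))_+\mathbf 1_A\big]\le\|S(Q)\mathbf 1_A\|_{L^2}+C\zeta .\tag{6}$$

**Proof of Lemma 1.** *Sampling error.* For a cube $P$ of level $\ell$, put $X_{i,P}=J_P(f_i-F)$ and $\sigma_P^2=\frac1N\sum_{i=1}^N\|X_{i,P}\|_P^2$. The $X_{i,P}$ sum to zero over all agents. For $\ell\ge1$, $J_Pf$ equals $f-I_{P^+}f$ on $Z_P$. Hence (1) and (2) give
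$$\|X_{i,P}\|_P\le h_\ell:=CH(v/M_\ell)^a,\qquad\sum_{P\text{ of level }\ell}\sigma_P^2\le C(v/M_\ell)^{2a}b_Q^2 .\tag{7}$$

Let $E_P$ be the norm of the team average of the $X_{i,P}$. Let $V_P^2$ be the team average of $\|X_{i,P}\|_P^2$. At level zero $E_Q=0$, because that team contains every agent. Sampling without replacement does not increase the variance of an average. So for $\ell\ge1$,
$$\mathbb EE_P^2\le\frac{\sigma_P^2}{n_\ell},\qquad\mathbb EV_P^2=\sigma_P^2,\qquad\mathbb E(V_P-\sigma_P)^2\le\frac{\operatorname{Var}(V_P^2)}{\sigma_P^2}\le\frac{h_\ell^2}{n_\ell}.\tag{8}$$
If $\sigma_P=0$, then $V_P=0$ and the final bound is trivial.

*Noise.* Write $Y_{i,P}=J_PF+X_{i,P}+\xi_{i,P}$. With sums over the team, put
$$\Xi_P=\frac1{n_\ell}\Big\|\sum_i\xi_{i,P}\Big\|_P+\frac1{n_\ell}\Big(\sum_i\|\xi_{i,P}\|_P^2\Big)^{1/2}.$$
This vanishes if $\eta=0$. Otherwise, given the teams, the $\xi_{i,P}$ are independent centered Gaussian vectors. By scaling, $\mathbb E\|\xi_{i,P}\|_P^2\le C\eta^2/\rho$. It follows that $\mathbb E\exp(\rho n_\ell\Xi_P^2/(C\eta^2))\le2$, using convexity of the exponential for the second summand.

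Consequently, the maximum of $\Xi_P$ over level $\ell$ has $L^2$ norm at most $C\eta\sqrt{(\ell+1)/(\rho n_\ell)}$. Let $\Xi$ be the sum of these maxima over $0\le\ell\le L$. Since $w_\ell\ge(1+L-\ell)^{-2}$,
$$\|\Xi\|_{L^2}\le C\eta\sqrt{\frac{L+1}{\rho N}}\sum_{\ell=0}^L(1+L-\ell)\sqrt{M_\ell}\le C\zeta .$$

*Proof of (5).* Along a chain, $\sum_\ell J_{P_\ell}F=I_{P_L}F$. By (2),
$$\sup_{P_L}|\hat F_{P_L}-F|\le\sum_{\ell=1}^LE_{P_\ell}+\Xi+CB(v/M_L)^a .\tag{9}$$
Subtracting the team mean is an orthogonal projection. This and the triangle inequality give
$$\frac{V_P-E_P}{\sqrt{n_\ell}}-\Xi_P\le S_P\le\frac{V_P}{\sqrt{n_\ell}}+\Xi_P .\tag{10}$$
Bound a maximum by the square root of the sum of squares. By (7) and (8), both $\max_PE_P$ and $\max_PV_P/\sqrt{n_\ell}$, taken over level $\ell\ge1$, have $L^2$ norm at most $C(v/M_\ell)^ab_Q/\sqrt{n_\ell}$. Summing over $\ell$ proves (5).

*Proof of (6).* Fix a chain whose last cube contains a maximizer of $F$ on $Q$. Put $\omega=\sum_{\ell=1}^L\sigma_{P_\ell}/\sqrt{n_\ell}$, which is not random. By (8) and (9),
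$$\|(\max_QF-u(Q))_+\|_{L^2}\le\omega+C\zeta .$$
By (8), (10) and $\sigma_{P_\ell}\le h_\ell$,
$$\|(\omega-S(Q))_+\|_{L^2}\le\sum_{\ell=1}^L\frac{2h_\ell}{n_\ell}+\|\Xi\|_{L^2}\le C\zeta .$$
The Cauchy–Schwarz inequality bounds the left side of (6) by $\omega\,\mathbb P(A)^{1/2}+C\zeta$. Finally,
$$\omega\,\mathbb P(A)^{1/2}=\|\omega\mathbf 1_A\|_{L^2}\le\|S(Q)\mathbf 1_A\|_{L^2}+\|(\omega-S(Q))_+\|_{L^2}.\qquad\blacksquare$$

**Lemma 2.** *Divide $\mathcal D$ into $M=q^d$ equal open cells. There are nonnegative functions $\phi_1,\dots,\phi_M$, each supported in its own cell and with maximum $h=c_0M^{-a}$, such that $\|\sum_j\theta_j\phi_j\|_k\le\|\theta\|_2$ for all $\theta\in\mathbb R^M$.*

**Proof of Lemma 2.** Take a smooth $g\ge0$ supported in $(0,1)^d$ with maximum one. Let $g_j$ be its scaled copy in cell $j$. Since the supports are disjoint,
$$\Big\|\sum_j\theta_jg_j\Big\|_{W_2^n(\mathbb R^d)}^2\le Cq^{2n-d}\|\theta\|_2^2$$
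for $n=0$ and $n=\lceil s\rceil$. Hölder's inequality on the Fourier side gives the same bound for $n=s$. As $q^{2s-d}=M^{2a}$, we may take $\phi_j=c_0M^{-a}g_j$. $\blacksquare$

**Lemma 3.** *An urn contains $2n+\delta$ plus signs and $2n-\delta$ minus signs, where $|\delta|\le n$. The law of its first $n$ draws without replacement is within $|\delta|/(2\sqrt n)$, in total variation, of the law for $\delta=0$.*

**Proof of Lemma 3.** After any history of fewer than $n$ draws, the probability $p_0$ of a plus in the balanced urn lies in $[1/3,2/3]$. The corresponding probability $p_1$ in the other urn satisfies $|p_1-p_0|\le|\delta|/(3n)$. The conditional Kullback–Leibler divergence is therefore at most
$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{\delta^2}{2n^2}.$$
The chain rule and Pinsker's inequality finish the proof. $\blacksquare$

**Proof of Theorem 1.** Let $\hat x$ be the action of a uniformly chosen agent in round $T+1$, so that $\mathbb E\,r_{T+1}=\mathbb E[\max F-F(\hat x)]$. It suffices to give a prior for each of the four terms in (3).

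We use Lemma 2 with a uniformly random cell $j^*$. "Take $M\ge y$" means that $M$ is the least $d$-th power that is at least $y$, so $M\le2^dy$. In Steps 2–4 the noise variables are included in the algorithm's random seed. Steps 1 and 2 are the standard arguments of [3] and [2].

*Step 1: the noise term.* Let $\eta>0$ and $f_i=B\phi_{j^*}$ for all $i$. Take $M\ge\max\{4,(c_0^2B^2NT/\eta^2)^{1/(2a+1)}\}$. Let $\mathbb P_j$ be the law of the run given $j^*=j$, and let $\mathbb P_0$ be its law on the zero instance. Each evaluation meets at most one cell, so
$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{NTB^2h^2}{2\eta^2M}\le\frac12 .$$
By Pinsker's and Jensen's inequalities, $\hat x$ lies in cell $j^*$ with probability at most $1/M+1/2\le3/4$. The expected regret is at least $Bh/4$.

*Step 2: the term $B(NT)^{-a}$.* Use the same prior and take $M\ge2(NT+1)$. Fix the seed and run the algorithm on the zero instance. Its evaluations and $\hat x$ meet at most $NT+1$ cells. If $j^*$ is none of these, the run is unchanged. The expected regret is at least $Bh/2$.

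*Step 3: the term $HT^{-a}/N$.* Any instance with all $\|f_i\|_k\le H/2$ is admissible. Let $f_1=(H/2)\phi_{j^*}$, let the other functions vanish, and take $M\ge2(T+1)$. On the zero instance, the evaluations of agent 1 and $\hat x$ meet at most $T+1$ cells. As in Step 2, the expected regret is at least $Hh/(4N)$.

*Step 4: the term $HT^{-a}/\sqrt{NT}$.* For $N<4$ this follows from Step 3. Otherwise put $n=\lfloor N/4\rfloor$ and $\delta=\lfloor\sqrt n\rfloor$, and take $M\ge20T$.

Given $j^*$, draw a $4n\times M$ sign matrix $(\theta_{ij})$ with independent columns. Column $j^*$ is uniform among the sign vectors with sum $2\delta$. Every other column is uniform among those with sum zero. Set
$$f_i=\frac H{2\sqrt M}\sum_j\theta_{ij}\phi_j\quad(i\le4n),\qquad f_i=0\quad(i>4n).$$
Then $\|f_i\|_k\le H/2$ and $F=\frac{H\delta}{N\sqrt M}\phi_{j^*}$.

An evaluation depends on at most one matrix entry, which we reveal to the algorithm. By exchangeability, the new entries revealed in a column are successive draws from its urn, whichever agents request them. We may therefore generate the run from one sequence of draws per column.

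Compare this with a reference run in which all columns have sum zero. That run is independent of $j^*$ and reveals at most $4nT$ entries. Thus at most $4T$ columns have more than $n$ entries revealed. With probability at least $1-(4T+1)/M\ge3/4$, it reveals at most $n$ entries of column $j^*$ and its output lies outside cell $j^*$.

Use the same seed, and the same draws for all other columns, in both runs. By Lemma 3, the first $n$ draws of column $j^*$ can be coupled to agree with probability at least $1/2$. With probability at least $1/4$, the two runs then coincide and $\hat x$ misses cell $j^*$. The expected regret is at least
$$\frac{H\delta h}{4N\sqrt M}\ge\frac{cHT^{-a}}{\sqrt{NT}} .\qquad\blacksquare$$

**Proof of Theorem 2.** *Time and disagreement.* The probes take at most $14|Z|\sum_\tau m_\tau2^\tau\rho_0\le28|Z|T_1\le T/2$ rounds. There are at most $2+\log_4T$ floods, each lasting $\Delta$ rounds. For large $C_0$ these also fit into $T/2$ rounds.

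If $L=0$, all agents play the same points in the same order. If $L\ge1$, then $m=T_1$, and simultaneous actions lie in a cube of side at most $T_1^{-1/d}$. This proves the claim about disagreement.

*Loss in one stage.* Condition on the stages before $\tau$. The active cubes are then fixed, and the current permutation and noise are fresh. The common volume $v_\tau$ of the cubes satisfies $v_\tau^a=2^{-\nu p\tau}m^{-a}\le4^{-\tau}m^{-a}$. Let $\zeta_\tau$ be the value of $\zeta$ in this stage. By (1), $\sum_Qb_Q^2\le CH^2$, so (5) and the Cauchy–Schwarz inequality give
$$\frac K{m_\tau}\sum_Q\big(\|W(Q)\|_{L^2}+\|S(Q)\|_{L^2}\big)\le C\Big(\frac{Hv_\tau^a\alpha}{\sqrt{m_\tau}}+\zeta_\tau\Big).\tag{11}$$

Let $\Phi_\tau$ be the maximum of $F$ over the active cubes, and let $Q^\circ$ attain it. Suppose the stage is not the last, and let $A$ be the event that $Q^\circ$ is discarded. Outside $A$ we have $\Phi_{\tau+1}=\Phi_\tau$.

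On $A$, every cube $Q$ kept for its score satisfies $\Phi_{\tau+1}\ge u(Q)-W(Q)\ge u(Q^\circ)-W(Q)$. Every cube kept for its spread satisfies $S(Q)\ge S(Q^\circ)$. Averaging over each group gives
$$\Phi_\tau-\Phi_{\tau+1}\le(\Phi_\tau-u(Q^\circ))_+\mathbf 1_A+\frac K{m_\tau}\sum_QW(Q),\qquad S(Q^\circ)\mathbf 1_A\le\frac K{m_\tau}\sum_QS(Q).$$
By (6), the expected loss $\Phi_\tau-\Phi_{\tau+1}$ is at most a constant times the right side of (11).

In the last stage, the output $\hat x$ satisfies $\Phi_\tau-F(\hat x)\le2\max_QW(Q)$. Since $m_\tau<K$, the same bound applies.

*Summation.* We have $\Phi_0=\max_{\mathcal D}F$ and $v_\tau^a/\sqrt{m_\tau}\le2^{-\tau}m^{-a-1/2}$. Every term of $\zeta_\tau$ also decreases geometrically. Using $mM_L=M_*$ and $M_L/\rho_0=M_*/T_1$, we obtain
$$\mathbb E\,r_{T+1}\le C\Big(BM_*^{-a}+\eta\sqrt{\frac{\mathcal LM_*}{NT}}+Hm^{-a}\Big(\beta+\frac\alpha{\sqrt m}\Big)\Big).$$

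If $\Gamma<1$, the theorem follows from $r_{T+1}\le2B$. Otherwise $M_*\asymp\min\{NT,\Gamma\}$, and the first two terms are at most $CB((NT)^{-a}+\Gamma^{-a})$. The third term vanishes if $L=0$. If $L\ge1$, then $m=T_1\asymp T$, and we apply (4). The resulting terms $H(NT)^{-a}$ are absorbed because $H\le2B$. $\blacksquare$

**Proof of Corollary 1.** Here $\Delta=1$. In Theorems 1 and 2, require each term of (3) to be at most a constant times $\varepsilon$ and solve for $T$. The term $1$ accounts for the condition $T\ge C_0$. $\blacksquare$

**Proof of Theorem 3.** *Case 1.* Take $M\ge4(T+1)$ and run the algorithm on the zero instance for $T+1$ rounds. Some cell $j$ is visited by at most $N/4$ agents. Give those agents the zero function and all others $B\phi_j$. By induction on the rounds, the run is unchanged. Now $\max F\ge3Bh/4$, and at least $3N/4$ agents always play points where $F=0$. Hence $r_t\ge9Bh/16$ for every $t\le T+1$.

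*Case 2.* Take $M=q^d\ge2^{d+1}(T+1)$, and choose $c_1$ so that $c_1T^{-1/d}\le1/q$. The actions in one round meet at most $2^d$ cells. Give every agent $B\phi_{j^*}$. With probability at least $1/2$, the run on the zero instance avoids cell $j^*$ for $T+1$ rounds. The run is then unchanged, and $r_t=Bh$ for all $t\le T+1$.

*Case 3.* Theorem 1 supplies the term $N^{-a}$ and also covers $N<16$. Otherwise put $n=\lfloor N/4\rfloor$ and $\delta=\lfloor\sqrt n/2\rfloor$, and take $M\ge20T$. Set $f_i=B\theta_i\phi_{j^*}$ for $i\le4n$, and let the other functions vanish. Here $\theta$ is a uniform sign vector with sum $2\delta$ or $-2\delta$, the two cases being equally likely.

The design is independent of $(j^*,\theta)$. With probability at least $4/5$, at most $n$ of the first $4n$ agents visit cell $j^*$. Condition on such a design and cell. By Lemma 3, the observation laws in the two cases are within $1/2$ in total variation. At any point, the regrets in the two cases sum to $2B\delta h/N$. The conditional expected regret is therefore at least $B\delta h/(2N)\ge cBT^{-a}N^{-1/2}$.

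*Attainment.* Run only stage zero of Algorithm 1, and output $x(Q)$ for a cube of largest score. The regret is at most $2\max_QW(Q)$. In (9), bound the maximum at each level by the square root of the sum of squares over all probed cubes. Then (1), (7) and (8) give
$$\mathbb E\max_QW(Q)\le CBT^{-a}(M_L^{-a}+\alpha).$$
With (4), this matches case 3. Using $L=0$ instead gives a deterministic algorithm with identical actions, which matches cases 1 and 2. $\blacksquare$

For the squared exponential kernel, put $w(x)=e^{-\|x\|_2^2/(2l^2)}$. The functions
$$\frac{x^\mu\,w(x)}{l^{|\mu|}\sqrt{\mu!}},\qquad\mu\in\{0,1,\dots\}^d,\tag{12}$$
form an orthonormal basis of the RKHS [20].

**Lemma 4.** *Let $\Pi_n$ be tensor-product polynomial interpolation on $\{1/n,\dots,1\}^d$, and let $U=\{z\in\mathbb C^d:\|z\|_\infty\le2\}$. Then*
$$\sup_U|\Pi_ng|\le(6e)^{dn}\sup_{\mathcal D}|g|.$$
*For the squared exponential kernel, every $f$ with $\|f\|_k\le B$ extends to an entire function, and $\sup_U|f-\Pi_nf|\le CB2^{-n}$.*

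**Proof of Lemma 4.** For $|z|\le2$, the absolute values of the univariate Lagrange polynomials sum to at most
$$\sum_{j=1}^n\frac{(3n)^{n-1}}{(j-1)!(n-j)!}=\frac{(6n)^{n-1}}{(n-1)!}\le(6e)^n .$$
This proves the first claim.

By (12) and the Cauchy–Schwarz inequality, $f$ is entire and $|f(z)|\le Be^{\|z\|_2^2/l^2}$. By Cauchy's estimates, for every fixed $\lambda>1$, its Taylor polynomial $\pi$ of degree less than $n$ satisfies $\sup_U|f-\pi|\le C_\lambda B\lambda^{-n}$. Since $\Pi_n\pi=\pi$, the choice $\lambda=2(6e)^d$ proves the second claim. $\blacksquare$

**Proof of Theorem 4.** *Upper bound.* Put $n=\lfloor(T/4)^{1/d}\rfloor$. Every agent evaluates its function on the grid and computes $\Pi_nf_i$. It can then evaluate the residual $f_i-\Pi_nf_i$ at any point in one round.

By Lemma 4 and Cauchy's estimates, the residuals have seminorm at most $CB2^{-n}$ for $s=5d/2$, which corresponds to $a=2$. Probe $\mathcal D$ for the residuals, with this $s$, $\rho=1$ and the largest allowed depth. By Lemma 1 and (4), their average is estimated with expected uniform error at most $CB2^{-n}/\sqrt N$.

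After flooding, the agents add $\frac1N\sum_i\Pi_nf_i$ to this estimate and maximize the sum. The regret is at most twice the uniform error. The procedure uses at most $T/4+14|Z|+2\Delta\le T$ rounds.

*Lower bound: the basis.* Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, with zeros $t_1,\dots,t_q$. The Hermite–Fejér polynomials
$$(1-tt_j)\Big(\frac{\mathsf T_q(t)}{q(t-t_j)}\Big)^2,\qquad j=1,\dots,q,$$
have degree less than $2q$, are nonnegative on $[-1,1]$, and sum to one. The $j$-th equals one at $t_j$ [21].

Transfer them to $[0,1]$, take tensor products, and multiply by $w$. This gives $M=q^d$ functions $g_j$ such that, on $\mathcal D$,
$$g_j\ge0,\qquad\sum_jg_j\le1,\qquad\max g_j\ge w_*:=e^{-d/(2l^2)}.$$
The polynomial $\sum_j\theta_jg_j/w$ is bounded by $\|\theta\|_\infty$ on $\mathcal D$. By Lemma 4 with $n=2q$ and Cauchy's estimates, its coefficients are at most $C^q\|\theta\|_\infty$ in absolute value. Hence (12) yields
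$$\Big\|\sum_j\theta_jg_j\Big\|_k\le G\|\theta\|_\infty,\qquad G=e^{Cq\ln(2q)}.$$

*Lower bound: the prior.* Put
$$z=\sqrt{2\ln(16M)},\quad y=\sqrt{2\ln(16MN)},\quad A=\frac{8z}{w_*},\quad b=\frac B{G(A+y)} .$$
Choose $j^*$ uniformly. Given $j^*$, draw independent vectors $\theta_i\sim\mathcal N(AN^{-1/2}e_{j^*},I_M)$, where $e_j$ is the $j$-th unit vector. Set $f_i=b\sum_j\theta_{ij}g_j$.

With probability at least $7/8$, all $\|\theta_i\|_\infty\le A+y$, and the instance is admissible. Extend the algorithm arbitrarily to other instances. We have
$$F=\frac b{\sqrt N}\Big(Ag_{j^*}+\sum_j\xi_jg_j\Big),$$
where $\xi$ is a standard Gaussian vector. With probability at least $7/8$, $\|\xi\|_\infty\le z$.

*Lower bound: information.* Let $\mathbb P_j$ be the law of the run given $j^*=j$, and let $\mathbb P_0$ be its law for centered $\theta_i$. Each evaluation is a linear functional of one $\theta_i$. Orthogonalize it against that agent's earlier functionals. It is then either redundant or equivalent to observing $\langle\theta_i,u\rangle$, for a unit vector $u$ determined by the past and orthogonal to the earlier ones.

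Given the past, this observation has law $\mathcal N(AN^{-1/2}u_j,1)$ under $\mathbb P_j$ and $\mathcal N(0,1)$ under $\mathbb P_0$. There are $NT$ evaluations and $\sum_ju_j^2=1$, so the chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le A^2T/2 .$$

Define $\hat x$ as in the proof of Theorem 1. At most $2/w_*$ indices $j$ satisfy $g_j(\hat x)>w_*/2$. Pinsker's and Jensen's inequalities therefore give
$$\mathbb P\big(g_{j^*}(\hat x)>w_*/2\big)\le\frac2{w_*M}+\sqrt{\frac{A^2T}{4M}} .$$
This is at most $1/4$ for a suitable $q\asymp(T\ln(eT))^{1/d}$.

With probability at least $1/2$, the instance is admissible, $\|\xi\|_\infty\le z$, and $g_{j^*}(\hat x)\le w_*/2$. On this event,
$$\max F-F(\hat x)\ge\frac b{\sqrt N}\Big(\frac{Aw_*}2-2z\Big)=\frac{2zb}{\sqrt N}\ge\frac{cB}{G\sqrt{N\mathcal L}},$$
where we used $y\le z\sqrt{\mathcal L}$. Some admissible instance thus has expected regret at least half this quantity. Substituting the value of $q$ into $G$ completes the proof. $\blacksquare$
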